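# The price of simple contracts in distributionally robust reinsurance with expectile

Claude

*Autonomous unpublished manuscript*

**Keywords:** Expectile; distributional robustness; stop-loss; change-loss; minimax gap

## Abstract

An insurer minimizes the worst-case value of the $\alpha$-expectile of its retained loss plus an expected value premium with loading $\theta$. Both terms are computed under an unknown distribution from a convex set with bounded means. We determine how much can be lost, over all such sets, by restricting the form of the contract. Let $\alpha>1/2$ and $0<\theta<(2\alpha-1)/(1-\alpha)$, which is the nontrivial range of loadings. Stop-loss contracts are then optimal within an explicit factor $\Gamma_1<4/3$, and change-loss contracts within an explicit factor $\Gamma_2<9/8$. Both factors are sharp for every such $(\alpha,\theta)$. No family satisfying a Vapnik–Chervonenkis condition improves on $\Gamma_2$; this covers all convex contracts and all contracts with a fixed number of layers. The minimax equality can fail, and the largest ratio of its two sides is also $\Gamma_2$. Finally, for law invariant coherent risk measures in Kusuoka form, stop-loss contracts are optimal within the golden ratio, and no smaller constant holds for all such risk measures and loadings.

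## 1. Introduction

When the loss distribution is known and the premium is a loaded expectation, a stop-loss contract is optimal under many criteria. This goes back to Borch (1960) and Arrow (1963). See Cheung *et al.* (2014) for law invariant convex risk measures, and Cai and Weng (2016) and Han *et al.* (2026) for expectiles.

These results are a common reason for considering only stop-loss contracts under model uncertainty. Liu and Mao (2022) optimized the deductible for Value-at-Risk and Conditional Value-at-Risk when the mean and variance are known. Xie *et al.* (2023) treated the expectile and reduced the inner maximization to three-point distributions. They also pointed out two obstacles. The usual minimax theorems do not apply to their objective (their Remark 1), and the problem becomes considerably harder for change-loss contracts $c(x-d)_+$ (their Remark 3). It is thus natural to ask whether the minimax equality actually fails for this objective, what the parameter $c$ can gain, and what further parameters could gain.

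Ambiguity is known to affect the shape of an optimal contract; see Gollier (2014). Birghila *et al.* (2023) studied general contracts under maxmin expected utility, and Jiang *et al.* (2026) did so for distortion risk measures. In these two papers the premium is computed under a fixed distribution. Han *et al.* (2026) found multi-layer contracts for expectiles under heterogeneous but known beliefs. All these works describe optimal contracts in particular models. We know of no earlier sharp bound, uniform over uncertainty sets, on the cost of restricting the contract.

In this paper, we keep the objective of Xie *et al.* (2023), allow every convex uncertainty set with bounded means, and answer the three questions exactly. For each $(\alpha,\theta)$ in the nontrivial range, adding the parameter $c$ lowers the worst ratio to the unrestricted optimum from $\Gamma_1$ to $\Gamma_2$. Our main lower bound shows that the improvement stops there: no family of bounded complexity, in the sense of Definition 2, has a better guarantee. The same constant $\Gamma_2$ is the largest minimax gap. The constants are already approached by mixtures of two finitely supported distributions. The upper bounds apply to the mean–variance set, but sharpness is asserted over all convex sets and not for that particular set. We also find the best universal guarantee for stop-loss contracts under law invariant coherent risk measures in Kusuoka form.

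Comparing simple and optimal contracts by a worst-case ratio is an idea from algorithmic contract theory; see Dütting *et al.* (2019). Our use of widely separated loss sizes resembles the constructions of Hart and Nisan (2019) for selling mechanisms.

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Expectile and problem formulation

### 2.1. Expectile

Fix $\alpha\in(1/2,1)$ and put
$$\beta=\frac{2\alpha-1}{1-\alpha},\qquad \kappa=1+\beta,\qquad \ell(x)=x+\beta x_+=\max\{x,\kappa x\}.$$

**Definition 1.** *The expectile $e_\alpha(Y)$ of an integrable loss $Y$ is the unique root $e$ of $\mathbb E[\ell(Y-e)]=0$.*

This risk measure is coherent (Bellini *et al.*, 2014). We need two elementary bounds.

**Proposition 1.** *Let $Y$ be integrable.*

(i) *If $\mathbb E[\ell(Y-t)]\le m$ and $m\ge0$, then $e_\alpha(Y)\le t+m$.*

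(ii) *For every event $U$, we have $e_\alpha(Y)\ge \mathbb E[Z_UY]$, where $Z_U=(1+\beta\mathbf 1_U)/(1+\beta\,\mathbb P(U))$.*

*Proof.* Part (i) follows from $\ell(x-m)\le\ell(x)-m$. Part (ii) follows by taking expectations in $\ell(Y-e)\ge(1+\beta\mathbf 1_U)(Y-e)$ with $e=e_\alpha(Y)$. $\square$

### 2.2. Distributionally robust reinsurance with restricted contracts

A *contract* is a Borel function $I$ on $[0,\infty)$ with $0\le I(x)\le x$. We use the following families:

- $\mathcal I$ consists of all contracts.
- $\mathcal I_{\rm ic}$ consists of the incentive compatible contracts, for which $I(x)$ and $x-I(x)$ are nondecreasing.
- $\mathcal I_1$ consists of the stop-loss contracts $(x-d)_+$ with $d\in[0,\infty]$.
- $\mathcal I_2$ consists of the change-loss contracts $c(x-d)_+$ with $c\in[0,1]$ and $d\in[0,\infty]$.

An *uncertainty set* is a convex set $\mathcal P$ of distributions on $[0,\infty)$ with $0<\sup_{F\in\mathcal P}\mathbb E^F[X]<\infty$. It is a *segment* if it consists of the mixtures of two finitely supported distributions.

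Let $\theta>0$ and $L=1+\theta$. As in Xie *et al.* (2023), the objective is
$$J(F,I)=e_\alpha^F(X-I(X))+L\,\mathbb E^F[I(X)]. \tag{2.1}$$
For a nonempty family $\mathcal C\subset\mathcal I$, define
$$V(\mathcal C,\mathcal P)=\inf_{I\in\mathcal C}\sup_{F\in\mathcal P}J(F,I),\qquad \underline V(\mathcal P)=\sup_{F\in\mathcal P}\inf_{I\in\mathcal I}J(F,I).$$
Then $\underline V(\mathcal P)\le V(\mathcal I,\mathcal P)\le V(\mathcal C,\mathcal P)$. Moreover, $0<\underline V(\mathcal P)<\infty$, because $J(F,I)\ge\mathbb E^F[X]$ and full reinsurance costs $L\,\mathbb E^F[X]$.

Since $\ell$ is $\kappa$-Lipschitz, every contract satisfies
$$\mathbb E^F[\ell(X-t)]\le\kappa\,\mathbb E^F[I(X)]\qquad\text{for } t=e^F_\alpha(X-I(X)). \tag{2.2}$$
If $\theta\ge\beta$, then (2.2) and Proposition 1(i) give $e^F_\alpha(X)\le J(F,I)$, so buying no reinsurance is optimal under every $F$. In all results on expectiles we therefore assume $0<\theta<\beta$.

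A class of sets has Vapnik–Chervonenkis (VC) dimension at most $N$ if it does not cut out all subsets of any set of $N+1$ points.

**Definition 2.** *A family $\mathcal C\subset\mathcal I$ is* tame *if, for each $\tau\in(0,1)$, the sets $\{x>0:I(x)>\tau x\}$, $I\in\mathcal C$, form a class of finite VC dimension.*

Unions of at most $N$ intervals have VC dimension at most $2N$. Hence, for each fixed $N$, the contracts with at most $N$ layers form a tame family, even with arbitrary attachment points and coinsurance rates. So do piecewise polynomial contracts with bounded degree and a bounded number of pieces. The contracts with monotone $I(x)/x$ also form a tame family, and they include all convex and all concave contracts.

## 3. Main results

### 3.1. Guarantees for stop-loss and change-loss contracts

For $0<\theta<\beta$, put
$$r=\frac{L}{\kappa}\in(0,1),\qquad s=\frac{(\sqrt L-1)^2}{\beta},\qquad u=\Big(\sqrt r-\sqrt{(1-r)/\beta}\Big)^2,$$
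and define
$$\Gamma_1=1+\frac{(1-r)s}{1-r+rs},\qquad \Gamma_2=1+\frac{(1-r)u}{(1+\sqrt{ru})^2}. \tag{3.1}$$

**Proposition 2.** *We have $1<\Gamma_2<\Gamma_1$. The suprema of $\Gamma_1$ and $\Gamma_2$ over $0<\theta<\beta$ are $4/3$ and $9/8$, respectively, and neither is attained.*

For an uncertainty set $\mathcal P$, let
$$m(t)=\Big(\sup_{F\in\mathcal P}\mathbb E^F[\ell(X-t)]\Big)_+,\qquad t\ge0.$$
The maximization here is linear in $F$, unlike the maximization of (2.1).

**Theorem 1.** *Let $0<\theta<\beta$ and let $\mathcal P$ be an uncertainty set. The function $t+r\,m(t)$ has a minimizer on $[0,\infty)$, and every minimizer $t$ has the following properties.*

(i) *At least one of the stop-loss contracts $I$ with $d=t$ and $d=\infty$ satisfies $\sup_{F\in\mathcal P}J(F,I)\le\Gamma_1\underline V(\mathcal P)$.*

(ii) *The change-loss contract*
$$I(x)=\frac{m(t)}{m(t)+ut}\,(x-t)_+$$
*satisfies $\sup_{F\in\mathcal P}J(F,I)\le\Gamma_2\underline V(\mathcal P)$.*

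### 3.2. Matching lower bounds

The benchmark $\underline V$ lets the insurer learn $F$ before choosing a contract. The next theorem shows that the same factors are lost against a single incentive compatible contract chosen without knowing $F$.

**Theorem 2.** *Let $0<\theta<\beta$ and $\varepsilon>0$.*

(i) *There is a segment $\mathcal P$ with $V(\mathcal I_1,\mathcal P)\ge(\Gamma_1-\varepsilon)V(\mathcal I_{\rm ic},\mathcal P)$.*

(ii) *For every tame family $\mathcal C$, there is a segment $\mathcal P$ with*
$$V(\mathcal C,\mathcal P)\ge(\Gamma_2-\varepsilon)V(\mathcal I_{\rm ic},\mathcal P). \tag{3.2}$$

(iii) *There is an uncertainty set $\mathcal P$ for which (3.2) holds when $\mathcal C$ consists of all contracts such that $I(x)/x$ converges as $x\to\infty$.*

The family in (iii) contains every contract with finitely many layers, with no bound on their number. Theorems 1 and 2 immediately give the following.

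**Corollary 1.** *Let $0<\theta<\beta$ and let $\mathcal C$ be any tame family containing $\mathcal I_2$. With suprema taken over all uncertainty sets,*
$$\sup_{\mathcal P}\frac{V(\mathcal I_1,\mathcal P)}{V(\mathcal I,\mathcal P)}=\Gamma_1,\qquad \sup_{\mathcal P}\frac{V(\mathcal C,\mathcal P)}{V(\mathcal I,\mathcal P)}=\Gamma_2.$$
*The same holds with $\mathcal I_{\rm ic}$ in place of $\mathcal I$.*

We next turn to the minimax equality. It can fail even though $\mathcal I$ and $\mathcal P$ are convex and $J$ is convex in $I$.

**Theorem 3.** *Let $0<\theta<\beta$. Over all uncertainty sets,*
$$\max_{\mathcal P}\ \frac{\inf_{I\in\mathcal I}\sup_{F\in\mathcal P}J(F,I)}{\sup_{F\in\mathcal P}\inf_{I\in\mathcal I}J(F,I)}=\Gamma_2.$$
*The maximum is attained by*
$$\mathcal H=\Big\{F\text{ on }[0,\infty):\ \mathbb E^F[X]+\beta\,\mathbb E^F[(X-1)_+]\le1+\sqrt{u/r}\Big\}.$$
*It is also approached by segments, each of which is supported on three points.*

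### 3.3. Other coherent risk measures

Let $\mathcal G$ be a nonempty set of nondecreasing concave functions $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. For $Y\ge0$, put
$$\rho(Y)=\sup_{g\in\mathcal G}\rho_g(Y),\qquad \rho_g(Y)=\int_0^\infty g(\mathbb P(Y>x))\,dx\in[0,\infty]. \tag{3.3}$$
For bounded losses on an atomless space, every law invariant coherent risk measure with the Fatou property has this form (Kusuoka, 2001). Let $\varphi=(1+\sqrt5)/2$.

**Theorem 4.** *Replace $e_\alpha$ in (2.1) by a risk measure $\rho$ of the form (3.3).*

(i) *For every such $\rho$, every $\theta>0$ and every uncertainty set $\mathcal P$, some stop-loss contract $I$ satisfies $\sup_{F\in\mathcal P}J(F,I)\le\varphi\,\underline V(\mathcal P)$.*

(ii) *For every $\gamma<\varphi$, there are $\rho$, $\theta$ and a segment $\mathcal P$ with $V(\mathcal I_1,\mathcal P)>\gamma\,V(\mathcal I_{\rm ic},\mathcal P)$.*

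## 4. Proofs of the main results in Section 3

We begin with the calculation behind the constants. For $a\in[0,1]$, put
$$z_a=\kappa-\beta a\in[1,\kappa],\qquad \psi(a)=\frac{(\sqrt{rz_a}-1)^2}{\beta}.$$
For $a,q\in[0,1]$, the arithmetic–geometric mean inequality gives
$$(q-a)\Big(r-\frac1{z_q}\Big)=\frac1\beta\Big(rz_a+1-rz_q-\frac{z_a}{z_q}\Big)\le\psi(a). \tag{4.1}$$
If $rz_a>1$, then $1<1/r<\sqrt{z_a/r}<z_a$. Hence there is $q(a)\in(a,1)$ with $z_{q(a)}=\sqrt{z_a/r}$. It satisfies $rz_{q(a)}>1$ and gives equality in (4.1).

We use this for $a=0$ and $a=u$. First, $rz_0=L>1$. This also gives $r\beta>1-r$, so $0<u<r$. Expanding the square in the definition of $u$ yields
$$\sqrt{z_u}=\sqrt r+\sqrt{\beta(1-r)},\qquad \sqrt{rz_u}-1=\sqrt{\beta(1-r)u}>0.$$
Consequently,
$$\psi(0)=s,\qquad \psi(u)=(1-r)u. \tag{4.2}$$

*Proof of Proposition 2.* Since $1<rz_u<rz_0$, we have $0<\psi(u)<s$. Thus $\Gamma_2>1$ and
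$$\frac1{\Gamma_2-1}>\frac1{\psi(u)}+\frac r{1-r}>\frac1s+\frac r{1-r}=\frac1{\Gamma_1-1}.$$
For fixed $r$, the expressions in (3.1) increase strictly in $s$ and $u$. As $s<\theta/\beta<r$ and $u<r$,
$$\Gamma_1<\frac1{1-r+r^2}\le\frac43,\qquad \Gamma_2<1+\frac{r(1-r)}{(1+r)^2}\le\frac98.$$
The last inequalities are equalities at $r=1/2$ and $r=1/3$, respectively. Finally, if $r$ is fixed, $\beta\to\infty$ and $\theta=r\kappa-1$, then $s\to r$ and $u\to r$. $\square$

The first lemma expresses $\underline V$ through a scalar threshold. Han *et al.* (2026) use a related threshold representation for a single distribution. Exchanging the threshold with the distribution follows the treatment of worst-case Conditional Value-at-Risk in Zhu and Fukushima (2009).

**Lemma 1.** *For every uncertainty set, $\underline V(\mathcal P)=\min_{t\ge0}\{t+r\,m(t)\}$.*

*Proof.* Write $v=\underline V(\mathcal P)$ and $h(F,t)=\mathbb E^F[\ell(X-t)]$. Fix $t\ge0$ and $F\in\mathcal P$. If $h(F,t)\le0$, then $J(F,0)\le t$. Otherwise take $I(x)=c(x-t)_+$ with
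$$c=\frac{h(F,t)}{\kappa\,\mathbb E^F[(X-t)_+]}\in(0,1].$$
The retained loss has expectile $t$, so $J(F,I)=t+rh(F,t)$. Hence $v\le t+r\,m(t)$ for all $t\ge0$.

Conversely, fix $F\in\mathcal P$ and choose contracts $I_n$ with $J(F,I_n)\le v+1/n$. Let $t_n=e^F_\alpha(X-I_n(X))$. Then $0\le t_n\le v+1/n$, and (2.2) gives $t_n+rh(F,t_n)\le v+1/n$. Passing to a convergent subsequence shows that
$$\min_{0\le t\le v}\{t+rh(F,t)\}\le v.$$

By Fan (1953), a minimum over a compact convex set and a supremum over a convex set can be exchanged for a real function that is convex and lower semicontinuous in the first variable and concave in the second. The function $t+rh(F,t)$ is convex and continuous in $t$ and affine in $F$. Hence a single $t\in[0,v]$ satisfies $t+rh(F,t)\le v$ for all $F\in\mathcal P$. Since also $t\le v$, we obtain $t+r\,m(t)\le v$. $\square$

**Lemma 2.** *Let $t,m\ge0$ and suppose $\mathbb E^F[\ell(X-t)]\le m$. Let $a,c\in[0,1]$ satisfy $(1-c)m=cat$. Then $I(x)=c(x-t)_+$ satisfies*
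$$J(F,I)\le t+rm+ct\max\{(1-r)a,\ \psi(a)\}.$$

*Proof.* Put $R=X-I(X)$, $A=\mathbb E^F[(X-t)_+]$, $B=\mathbb E^F[(t-X)_+]$ and $D=(1-c)m-cB$. The hypothesis says that $\kappa A\le m+B$. Therefore
$$\mathbb E^F[\ell(R-t)]=(1-c)\kappa A-B\le D,\qquad L\,\mathbb E^F[I(X)]=rc\kappa A\le r(m-D). \tag{4.3}$$
We distinguish two cases.

(i) Suppose $D\ge0$. Proposition 1(i) gives $e^F_\alpha(R)\le t+D$. Since $D\le cat$, we get
$$J(F,I)\le t+rm+(1-r)D\le t+rm+ct(1-r)a.$$

(ii) Suppose $D<0$. Then $0<B\le t$. Put $q=B/t$, so that $D=ct(a-q)$. By (4.3), the number $e=e^F_\alpha(R)$ lies in $[0,t)$. For $x\ge0$ we have $(e-x)_+\le(e/t)(t-x)_+$. As $(t-R)_+=(t-X)_+$, it follows that $\mathbb E^F[(e-R)_+]\le eq$. Using $\ell(x)=\kappa x+\beta(-x)_+$, we obtain
$$0=\mathbb E^F[\ell(R-e)]\le\kappa(\mathbb E^F[R]-e)+\beta eq=\mathbb E^F[\ell(R-t)]+z_q(t-e).$$
Hence $e\le t+D/z_q$. By (4.3) and (4.1),
$$J(F,I)\le t+rm+ct(q-a)\Big(r-\frac1{z_q}\Big)\le t+rm+ct\,\psi(a).\qquad\square$$

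*Proof of Theorem 1.* A minimizer $t$ exists by Lemma 1. Write $m=m(t)$ and $v=\underline V(\mathcal P)=t+rm>0$.

(i) By Lemma 2 with $c=1$ and $a=0$, the deductible $t$ has worst-case value at most $v+st$. By Proposition 1(i), the deductible $\infty$ has worst-case value at most $t+m=v+(1-r)m$. Let $\Delta=\min\{st,(1-r)m\}$. Then
$$v=t+rm\ge\Delta\Big(\frac1s+\frac r{1-r}\Big),$$
so $v+\Delta\le\Gamma_1v$.

(ii) Apply Lemma 2 with $a=u$ and $c=m/(m+ut)$. By (4.2), the worst-case value is at most $v+(1-r)umt/(m+ut)$. This is at most $\Gamma_2v$, because
$$(m+ut)(t+rm)=mt(1+ru)+rm^2+ut^2\ge mt(1+\sqrt{ru})^2.\qquad\square$$

We now construct the distributions for the lower bounds. Fix $m>0$, a number $q\in(0,1)$ with $rz_q>1$, and $M\ge(m+1)/(1-q)$. Put
$$v=1+rm,\qquad \eta=\frac{m+1}{M},\qquad x_0=1,\qquad x_j=1+M^j\quad(j\ge1).$$
For a nonempty finite set $T\subset\mathbb N=\{1,2,\dots\}$, define two distributions:

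- $F_T$ has mass $m/(\kappa|T|M^j)$ at $x_j$ for each $j\in T$, and its remaining mass at $1$.
- $G_T$ has mass $q$ at $0$, mass $(m+q)/(\kappa|T|M^j)$ at $x_j$ for each $j\in T$, and its remaining mass at $1$.

The condition on $M$ makes the remaining masses nonnegative. These distributions, and all their mixtures, satisfy
$$\mathbb E[\ell(X-1)]=m. \tag{4.4}$$
The average ceded proportion on $T$ is
$$c_T(I)=\frac1{|T|}\sum_{j\in T}\frac{I(x_j)}{x_j}\in[0,1].$$
The next lemma shows that $F_T$ penalizes a small proportion, while $G_T$ penalizes a large one. A contract can serve both models if their large losses have different sizes.

**Lemma 3.** *The following hold.*

(i) *Every $I\in\mathcal I$ satisfies $J(F_T,I)\ge v+(1-r)m\,(1-c_T(I))-m\eta$.*

(ii) *Every $I\in\mathcal I$ satisfies $J(G_T,I)\ge v+(r-1/z_q)\big((m+q)c_T(I)-m\big)$.*

(iii) *For each $\Lambda\subset\mathbb N$, there is $I^*\in\mathcal I_{\rm ic}$ such that $J(F,I^*)\le v+2\eta$ for every $F$ in the convex hull of $\{F_T:T\subset\Lambda\}\cup\{G_T:T\cap\Lambda=\emptyset\}$.*

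*Proof.* By Proposition 1(ii), for any distribution $F$ and event $U$,
$$J(F,I)\ge\mathbb E^F[Z_UX]+\mathbb E^F[(L-Z_U)I(X)]. \tag{4.5}$$

(i) Under $F_T$, take $U=\{X>1\}$. Then $\beta\,\mathbb P(U)\le m/M$, so
$$\mathbb E[Z_UX]=1+\frac{m}{1+\beta\,\mathbb P(U)}\ge1+m-\frac{m^2}M.$$
Off $U$ we have $L-Z_U\ge0$, and on $U$ we have $L-Z_U\ge-\kappa(1-r)$. Moreover,
$$\kappa\,\mathbb E[I(X)\mathbf 1_U]\le m\,c_T(I)(1+1/M).$$
Substitution in (4.5) gives $J(F_T,I)\ge1+m-(1-r)m\,c_T(I)-m\eta$, which is the claim.

(ii) Under $G_T$, take $U=\{X>0\}$. On $U$ we have $Z_U=\kappa/z_q$, and off $U$ we have $X=I(X)=0$. Also,
$$\kappa\,\mathbb E[X]=z_q+m,\qquad \kappa\,\mathbb E[I(X)]\ge(m+q)c_T(I).$$
Since $r>1/z_q$, inequality (4.5) gives
$$J(G_T,I)\ge1+\frac m{z_q}+\Big(r-\frac1{z_q}\Big)(m+q)c_T(I),$$
which is the claim.

(iii) Put $\sigma_j=1$ for $j\in\Lambda$ and $\sigma_j=m/(m+q)$ otherwise. Let $I^*$ be the continuous function that vanishes on $[0,1]$ and has slope $\sigma_j$ on $[x_{j-1},x_j]$. Then $I^*\in\mathcal I_{\rm ic}$ and $|I^*(x_j)-\sigma_jM^j|\le M^{j-1}$. Hence
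$$\big|\kappa\,\mathbb E^F[I^*(X)]-m\big|\le\eta$$
for each listed distribution, and by linearity for their mixtures. Since $I^*(x)\le(x-1)_+$, equation (4.4) gives
$$\mathbb E^F[\ell(X-I^*(X)-1)]=m-\kappa\,\mathbb E^F[I^*(X)]\le\eta.$$
By Proposition 1(i), $J(F,I^*)\le1+\eta+r(m+\eta)\le v+2\eta$. $\square$

**Lemma 4.** *Take $m=\sqrt{u/r}$ and $q=q(u)$ in the construction. If $\delta\ge0$ and $c_T(I)-c_{T'}(I)\le\delta$, then*
$$\max\{J(F_T,I),\,J(G_{T'},I)\}\ge\Gamma_2v-m(\delta+\eta).$$

*Proof.* Put $c^*=m/(m+u)$. Since $u/m=rm=\sqrt{ru}$, we have
$$(1-r)m(1-c^*)=(1-r)uc^*=(\Gamma_2-1)v.$$
If $c_{T'}(I)\ge c^*$, then Lemma 3(ii), the equality case of (4.1), and (4.2) give
$$J(G_{T'},I)\ge v+c^*(q-u)\Big(r-\frac1{z_q}\Big)=v+c^*\psi(u)=\Gamma_2v.$$
Otherwise $c_T(I)\le c^*+\delta$, and Lemma 3(i) gives $J(F_T,I)\ge\Gamma_2v-m(\delta+\eta)$. $\square$

**Example 1.** Let $\alpha=10/11$ and $\theta=4$. Then $r=1/2$, $u=2/9$, $m=q=2/3$, $v=4/3$ and $\Gamma_2=17/16$. For $M\ge7$, the distributions $F_{\{1\}}$ and $G_{\{1\}}$ assign to the points $0,\,1,\,1+M$ the probabilities
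$$\Big(0,\ 1-\frac1{15M},\ \frac1{15M}\Big)\quad\text{and}\quad\Big(\frac23,\ \frac13-\frac2{15M},\ \frac2{15M}\Big).$$
If a contract cedes the proportion $c$ of the largest loss, Lemma 3 gives
$$J(F_{\{1\}},I)\ge\frac53-\frac c3-\frac{10}{9M},\qquad J(G_{\{1\}},I)\ge\frac76+\frac c3.$$
Averaging shows that every contract has worst-case value at least $17/12-5/(9M)>4/3$. By Lemma 1, the optimal value under each individual mixture is at most $4/3$.

It remains to choose disjoint sets $T$ and $T'$ that a tame family cannot distinguish. We use the random-sign argument of learning theory, with two standard facts. A class of VC dimension at most $N$ cuts out at most $(n+1)^N$ subsets of $n$ points (Sauer, 1972). For a nonempty finite set $W\subset[-1,1]^n$ and independent uniform signs $\epsilon_i$, we have $\mathbb E\max_{w\in W}\sum_i\epsilon_iw_i\le\sqrt{2n\log|W|}$ (Massart, 2000).

**Lemma 5.** *Let $\mathcal C$ be tame and $\delta>0$. There are disjoint nonempty finite sets $T,T'\subset\mathbb N$ such that $c_T(I)-c_{T'}(I)\le\delta$ for all $I\in\mathcal C$.*

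*Proof.* Fix an integer $k\ge\max\{2,2/\delta\}$. Let $N$ bound the VC dimensions in Definition 2 for $\tau=1/k,\dots,(k-1)/k$. For $I\in\mathcal C$, write $w_j=I(x_j)/x_j$ and $\xi_{j,h}=\mathbf 1\{w_j>h/k\}$. Then
$$0\le w_j-\frac1k\sum_{h=1}^{k-1}\xi_{j,h}\le\frac1k.$$
For each $h$, the vector $(\xi_{2i-1,h}-\xi_{2i,h})_{i\le n}$ takes at most $(2n+1)^N$ values as $I$ ranges over $\mathcal C$. Therefore
$$\mathbb E\sup_{I\in\mathcal C}\frac1n\sum_{i=1}^n\epsilon_i(w_{2i-1}-w_{2i})\le\frac1k+\sqrt{\frac{2N\log(2n+1)}n}.$$
For large $n$ the right side is at most $\delta$. Fix signs for which the supremum is at most $\delta$. If $\epsilon_i=1$, put $2i-1$ in $T$ and $2i$ in $T'$. If $\epsilon_i=-1$, do the opposite. $\square$

*Proof of Theorem 2.* (i) Take $m=s/(1-r)$ and $q=q(0)$. Then $v+s=\Gamma_1v$ and $q(r-1/z_q)=s$. Let $\mathcal P$ be the segment joining $F_{\{1\}}$ and $G_{\{2\}}$. Lemma 3(iii) with $\Lambda=\{1\}$ gives $V(\mathcal I_{\rm ic},\mathcal P)\le v+2\eta$.

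Let $I(x)=(x-d)_+$. If $d\ge x_1$, then $c_{\{1\}}(I)=0$, and Lemma 3(i) gives $J(F_{\{1\}},I)\ge v+s-m\eta$. If $d<x_1$, then $c_{\{2\}}(I)\ge1-x_1/x_2\ge1-2/M$, and Lemma 3(ii) gives $J(G_{\{2\}},I)\ge v+s-2\eta$. Taking $M$ large proves (i).

(ii) Take $m$ and $q$ as in Lemma 4, and $T,T'$ as in Lemma 5. Let $\mathcal P$ be the segment joining $F_T$ and $G_{T'}$. Lemma 4, and Lemma 3(iii) with $\Lambda=T$, give
$$V(\mathcal C,\mathcal P)\ge\Gamma_2v-m(\delta+\eta),\qquad V(\mathcal I_{\rm ic},\mathcal P)\le v+2\eta.$$
The numbers $m$ and $v$ do not depend on $M$ or $\delta$. Choosing $M$ large and $\delta$ small proves (ii).

(iii) With the same $m$ and $q$, let $\mathcal P$ be the convex hull of all $F_{\{2j-1\}}$ and $G_{\{2j\}}$, $j\ge1$. Its means are at most $1+m$ by (4.4). Lemma 3(iii), with $\Lambda$ the odd integers, gives $V(\mathcal I_{\rm ic},\mathcal P)\le v+2\eta$. If $I(x)/x$ converges, then $c_{\{2j-1\}}(I)-c_{\{2j\}}(I)\to0$. Lemma 4 then gives $\sup_{F\in\mathcal P}J(F,I)\ge\Gamma_2v-m\eta$. Again take $M$ large. $\square$

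*Proof of Theorem 3.* The ratio is at most $\Gamma_2$ by Theorem 1(ii). Take $m$ and $q$ as in Lemma 4, and let $\mathcal P_M$ be the segment joining $F_{\{1\}}$ and $G_{\{1\}}$. It is supported on $\{0,1,1+M\}$, and $\mathcal P_M\subset\mathcal H$ by (4.4).

Lemma 1 with $t=1$ gives $\underline V(\mathcal P_M)\le\underline V(\mathcal H)\le v$. Lemma 4 applies to every contract with $T=T'=\{1\}$ and $\delta=0$. Hence
$$V(\mathcal I,\mathcal H)\ge V(\mathcal I,\mathcal P_M)\ge\Gamma_2v-m\eta.$$
Letting $M\to\infty$ proves both assertions. $\square$

*Proof of Theorem 4.* (i) Replacing $\mathcal G$ by its convex hull does not change $\rho$, so assume that $\mathcal G$ is convex. Let $v=\underline V(\mathcal P)$. For $F\in\mathcal P$, $g\in\mathcal G$ and $d\in[0,\infty]$, write $\bar F=1-F$ and
$$f(F,g,d)=\int_0^dg(\bar F(x))\,dx+L\int_d^\infty\bar F(x)\,dx.$$
The stop-loss contract with deductible $d$ has objective $\sup_{g\in\mathcal G}f(F,g,d)$.

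Since $g(p)/p$ is nonincreasing, the set $\{x:g(\bar F(x))<L\bar F(x)\}$ is an initial interval of $[0,\infty)$. Thus $f(F,g,\cdot)$ is first nonincreasing and then nondecreasing. Its minimum is $\rho^F_{\tilde g}(X)$, where $\tilde g(p)=\min\{g(p),Lp\}$. This is the usual layerwise comparison for distortion risk measures; see Assa (2015). Concave distortion risk measures are subadditive (Denneberg, 1994), so every contract satisfies
$$\rho^F_{\tilde g}(X)\le\rho^F_{\tilde g}(X-I(X))+\rho^F_{\tilde g}(I(X))\le J(F,I).$$
Hence $\min_df(F,g,d)\le v$.

Each $g$ is lower semicontinuous. By Fatou's lemma, $f((1-\lambda)F_0+\lambda F_1,g,d)$ is lower semicontinuous in $(\lambda,d)\in[0,1]\times[0,\infty]$ for all $F_0,F_1\in\mathcal P$. It follows that, for $w\ge v$,
$$D_w(F,g)=\{d\in[0,\infty]:f(F,g,d)\le w\}$$
is a nonempty compact interval. We will use twice the fact that compact intervals which meet pairwise have a common point.

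*Step 1: for each $g$, some $d_g$ belongs to $D_v(F,g)$ for all $F\in\mathcal P$.* We adapt the connectedness argument of Komiya (1988). Suppose that $D_v(F_0,g)$ and $D_v(F_1,g)$ are disjoint, and let $F_\lambda=(1-\lambda)F_0+\lambda F_1$. Since $f$ is concave in $F$, the interval $D_v(F_\lambda,g)$ lies in their union. It therefore lies in exactly one of them.

For $i=0,1$, the set of $\lambda$ such that $D_v(F_\lambda,g)$ meets $D_v(F_i,g)$ is the projection of a compact set, and it contains $i$. These two closed sets partition $[0,1]$, which is impossible. Hence the intervals $D_v(F,g)$ meet pairwise, and $d_g$ exists.

*Step 2: the compact intervals $E_g=\bigcap_{F\in\mathcal P}D_{\varphi v}(F,g)$ meet pairwise.* Note that $d_g\in E_g$. Take $g_1,g_2\in\mathcal G$, labelled so that $d_{g_2}\le d_{g_1}$. Put $b=1/\varphi$ and $g=(1-b)g_1+bg_2$. For all $F\in\mathcal P$,
$$b\,f(F,g_2,d_g)\le f(F,g,d_g)\le v,$$
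so $d_g\in E_{g_2}$. If $d_g\ge d_{g_1}$, then $d_{g_1}\in[d_{g_2},d_g]\subset E_{g_2}$, and $d_{g_1}$ is a common point. If $d_g<d_{g_1}$, then $g_1\le g+bg_1$ gives
$$
\begin{aligned}
f(F,g_1,d_g)&\le f(F,g,d_g)+b\int_0^{d_g}g_1(\bar F(x))\,dx\\
&\le v+b\,f(F,g_1,d_{g_1})\le(1+b)v=\varphi v
\end{aligned}
$$
for all $F\in\mathcal P$. In this case $d_g$ is a common point.

Thus some deductible belongs to every $E_g$, which proves (i).

(ii) Let $0<\varepsilon<1/2$ and $L=\varepsilon^{-2}$. Take $\mathcal G=\{g_1,g_2\}$, where
$$g_1(p)=\min\{p/\varepsilon,1\},\qquad g_2(p)=(1-\varepsilon)p+\min\{\varphi Lp,\varepsilon\}.$$
Let $F_0$ have mass $L^{-2}$ at $L$. Let $F_1$ have mass $\varepsilon$ at $1$ and mass $1/(\varphi L^3)$ at $L^2$. Both have their remaining mass at $0$. Let $\mathcal P$ be the segment joining them.

Consider the layer $I^*(x)=(\min\{x,L\}-1)_+$. Under $(1-\lambda)F_0+\lambda F_1$, its premium is at most $1-\lambda+\varepsilon^2$, and $\mathbb P(X>0)\le\lambda\varepsilon+\varepsilon^4$. The retained loss $R$ is at most $\mathbf 1_{\{X>0\}}+L^2\mathbf 1_{\{X=L^2\}}$. Hence
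$$\rho_g(R)\le g(\lambda\varepsilon+\varepsilon^4)+L^2g\big(\lambda/(\varphi L^3)\big).$$
The right side is at most $\lambda+\varepsilon^3+\varepsilon$ for $g_1$, and at most $\lambda+2\varepsilon+\varepsilon^4+\varepsilon^2$ for $g_2$. Thus $V(\mathcal I_{\rm ic},\mathcal P)\le1+4\varepsilon$.

Now consider any deductible $d$. If $d\ge L$, then $f(F_0,g_2,d)=Lg_2(L^{-2})\ge\varphi$. If $d<L$, the integrand defining $f(F_1,g_1,d)$ is at least $1$ on $(0,1)$ and equals $1/(\varphi L^2)$ on $(L,L^2)$. Therefore
$$f(F_1,g_1,d)\ge1+\frac{1-\varepsilon^2}{\varphi}\ge\varphi-\varepsilon^2.$$
It follows that $V(\mathcal I_1,\mathcal P)\ge\varphi-\varepsilon^2$. Taking $\varepsilon$ small completes the proof. $\square$

## 5. Numerical examples

Table 1 evaluates (3.1) at some of the parameter values used by Xie *et al.* (2023). By Corollary 1, each entry is the supremum, over all uncertainty sets, of the percentage by which the best restricted contract exceeds the optimum.

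**Table 1.** *Worst excess in percent: stop-loss $100(\Gamma_1-1)$ / change-loss $100(\Gamma_2-1)$.*

| | $\alpha=0.9$ | $\alpha=0.8$ | $\alpha=0.7$ | $\alpha=0.6$ |
|---|---|---|---|---|
| $\theta=0.2$ | 0.11 / 0.11 | 0.30 / 0.27 | 0.68 / 0.54 | 1.70 / 0.90 |
| $\theta=0.4$ | 0.42 / 0.39 | 1.11 / 0.90 | 2.43 / 1.49 | 3.46 / 0.96 |
| $\theta=0.8$ | 1.45 / 1.22 | 3.77 / 2.40 | 6.76 / 2.49 | no excess ($\theta\ge\beta$) |

At moderate loadings the guarantees are strong. For $\alpha=0.9$ and $\theta=0.2$, the best stop-loss contract is within $0.12\%$ of the optimum on every uncertainty set. The limits $4/3$ and $9/8$ are approached as $\alpha\to1$ with the loading growing in proportion to $\beta$. The example in Theorem 4(ii) also uses large loadings.

## 6. Concluding remarks

For the expectile objective (2.1) with $0<\theta<\beta$, we determined the worst-case cost of using stop-loss or change-loss contracts over convex uncertainty sets with bounded means. One coinsurance parameter gives the best guarantee available to any tame family, and that guarantee equals the largest minimax gap. The extremal sets contain distributions with different means, so the lower bounds do not assert a gap when the mean and variance are prescribed.

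For general risk measures of the form (3.3), two questions remain open. One is the best stop-loss guarantee at a fixed loading. The other is the largest minimax gap, which lies between $9/8$ and $\varphi$ by Theorems 3 and 4.
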